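# On the rank condition and the optimal speed of trust region algorithms for nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)+h(c(x))$, with $h$ convex, by methods that evaluate functions, first derivatives and Hessians of the Lagrangian. Suppose that these Hessians are bounded by $L$ and are $M$-Lipschitz ($M>0$), that the Jacobian of $c$ is $L$-Lipschitz with least singular value at least $\sigma$, and that the initial objective gap is at most $\Delta$. It is proved that the number of evaluations needed to find an $\epsilon$-stationary point, in the worst case over all dimensions, has the exact order
$$\Delta\min\big\{L\epsilon^{-2},\ (M+L^2/\sigma)^{1/2}\epsilon^{-3/2}\big\}.$$
A trust region algorithm with a second order correction attains this bound, and no randomized method improves on it. For normalized, well conditioned, strongly convex problems the exact order is $\log(1/\max\{\epsilon,\sigma\})+\log\log(1/\epsilon)$. Hence no method that uses this information has a dimension-free rate better than linear until the accuracy $\sigma$ is reached.

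*Key words:* Trust Region Algorithms, Nonsmooth Optimization, Second Order Correction, Superlinear Convergence, Evaluation Complexity.

## 1. Introduction

Fletcher [10] introduced a second order correction into trust region algorithms for the problem
$$\min_x\ \phi(x)\equiv f(x)+h(c(x)). \tag{1.1}$$
Here $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have continuous second derivatives. Fletcher's $h$ is polyhedral, but we allow any convex $h:\mathbb R^m\to\mathbb R$. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and put
$$r(x,\lambda)=g(x)+A(x)^{\mathrm T}\lambda,\qquad W(x,\lambda)=\nabla^2f(x)+\sum_{i=1}^m\lambda_i\nabla^2c_i(x),$$
$$l(x;d)=f(x)+g(x)^{\mathrm T}d+h(c(x)+A(x)d).$$
Like most methods of sequential quadratic programming, Fletcher's algorithm uses the model
$$\psi^{(k)}(d)=l(x^{(k)};d)+\tfrac12d^{\mathrm T}W(x^{(k)},\lambda^{(k)})d, \tag{1.2}$$
in which the curvature of all $m$ functions $c_i$ is represented by one matrix.

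Without a correction the convergence may be only linear (Yuan [15]). With it, Yuan [16] proves that the trust region bound stays away from zero and that the convergence is superlinear. He assumes second order sufficiency, strict complementarity, convergence of the multiplier estimates, and that $A$ has rank $m$ at the solution. His theorem is asymptotic. It does not say when the matrix $W$ begins to pay, how much it saves, or whether another method could do as well without the rank condition. We answer these questions in the worst case sense.

Norms are Euclidean unless marked otherwise. Let $\Lambda$ be the set of all subgradients of $h$. We assume that, for all $x,x'\in\mathbb R^n$, $\lambda\in\Lambda$ and $\mu\in\mathbb R^m$,
$$\|W(x,\lambda)\|\le L,\qquad \|W(x,\lambda)-W(x',\lambda)\|\le M\|x-x'\|, \tag{1.3}$$
$$\|A(x)-A(x')\|\le L\|x-x'\|,\qquad \|A(x)^{\mathrm T}\mu\|\ge\sigma\|\mu\|, \tag{1.4}$$
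$$\phi(x^{(1)})-\inf\phi\le\Delta . \tag{1.5}$$
Using the same $L>0$ in (1.3) and (1.4) only fixes the scale of $c$. The value $\sigma=0$ is allowed, and means that there is no rank condition. By Taylor's theorem for $f+\lambda^{\mathrm T}c$, with $\lambda$ a subgradient of $h$ at $c(x+d)$ or at $c(x)+A(x)d$,
$$|\phi(x+d)-l(x;d)|\le\tfrac12L\|d\|^2. \tag{1.6}$$

Let $p(x)$ be the minimizer of the convex function $l(x;p)+\frac12L\|p\|^2$. It has a multiplier $\lambda$ that satisfies
$$\lambda\in\partial h(c(x)+A(x)p(x)),\qquad r(x,\lambda)=-Lp(x). \tag{1.7}$$
As in [9], we call $x$ *$\epsilon$-stationary* if $\pi(x)\equiv L\|p(x)\|\le\epsilon$. When $h=0$, $\pi$ is the norm of the gradient.

The following algorithm starts from $x^{(1)}$, any $\lambda^{(1)}\in\Lambda$ and a bound $\rho^{(1)}>0$. It uses $L$ and $\epsilon$, but not $M$ or $\sigma$.

**Algorithm**

*Step 1.* Find $d^{(k)}$ such that
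$$\|d^{(k)}\|\le\rho^{(k)},\qquad \psi^{(k)}(d^{(k)})+\tfrac12\epsilon\|d^{(k)}\|\le\psi^{(k)}(0), \tag{1.8}$$
and such that, if $\|d^{(k)}\|<\rho^{(k)}$, some $\lambda^+\in\partial h(c(x^{(k)})+A(x^{(k)})d^{(k)})$ satisfies
$$\|r(x^{(k)},\lambda^+)+W(x^{(k)},\lambda^{(k)})d^{(k)}\|\le\tfrac12\epsilon. \tag{1.9}$$

*Step 2.* Set $\hat x^{(k)}=x^{(k)}+d^{(k)}$. Calculate the correction $\hat d^{(k)}=p(\hat x^{(k)})$, and let $\lambda^{(k+1)}$ be its multiplier. If $L\|\hat d^{(k)}\|\le\epsilon$, return $\hat x^{(k)}$.

*Step 3.* If $\phi(\hat x^{(k)}+\hat d^{(k)})\le\phi(x^{(k)})-\frac14\epsilon\rho^{(k)}$, accept the iteration: set $x^{(k+1)}=\hat x^{(k)}+\hat d^{(k)}$ and $\rho^{(k+1)}=2\rho^{(k)}$. Otherwise reject it: set $x^{(k+1)}=x^{(k)}$ and $\rho^{(k+1)}=\frac12\rho^{(k)}$.

Step 1 does not require a global minimization. Any stationary point of $\psi^{(k)}(d)+\frac12\epsilon\|d\|$ on the trust region will do, if it is no worse than $d=0$.

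We compare this algorithm with all methods that use the same kind of information. An *evaluation* at $(x,\lambda)\in\mathbb R^n\times\mathbb R^m$ returns $f(x)$, $g(x)$, $c(x)$, $A(x)$ and $W(x,\lambda)$. A *method* knows $h$, $x^{(1)}$ and the constants in (1.3)–(1.5). It chooses its evaluations adaptively, and it may use random numbers and unlimited computation. The *complexity* of a class of problems is the least $k$ such that some method, on every problem of the class, returns an $\epsilon$-stationary point with probability at least $\frac12$ after at most $k$ evaluations. Our classes contain problems of all dimensions.

For (1.1), first derivatives give the bound $O(\epsilon^{-2})$ (Cartis, Gould and Toint [5], Drusvyatskiy and Paquette [9]). For first order methods this order is sharp even for a quadratic on a polytope [17]. For smooth functions, second derivatives give $O(\epsilon^{-3/2})$ (Nesterov and Polyak [12]), which is optimal (Carmon et al. [4]). Cartis, Gould and Toint [6] reach that order for composite functions, with a different measure of stationarity, by placing the quadratic expansion of every $c_i$ inside $h$. The work closest to our upper bound is that of Dimou and O'Neill [8]. They obtain $O(\epsilon^{-3/2})$ for equality constraints of full rank, using Hessians of the Lagrangian and second order corrections. Our bound covers every convex $h$, and we prove that its dependence on $\sigma$ and on the other constants is optimal.

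The local theory has been extended to piecewise linear-quadratic $h$ by Burke and Engle [3]. The rank condition can be removed from asymptotic theorems by stabilization (Wright [14], Hang and Sarabi [11]), or by using the separate Hessians of the constraints (Anitescu [1]). Theorem 2.11 shows that, for methods that see only Hessians of the Lagrangian, such superlinear rates cannot be uniform in the dimension.

Section 2 contains the theorems, and the lemmas on which they rest are proved in the Appendix.

## 2. The results

Define
$$H=M+L^2/\sigma,\qquad \bar\rho=\max\Big\{\frac{\epsilon}{2L},\ \frac15\sqrt{\frac\epsilon H}\Big\},\qquad \mathcal N=\Delta\min\{L\epsilon^{-2},\ H^{1/2}\epsilon^{-3/2}\}, \tag{2.1}$$
with $H=\infty$ if $\sigma=0$. The letter $C$ denotes positive absolute constants. For $0\le\sigma\le1$, let $\mathcal C(\sigma)$ be the class of problems that satisfy (1.3)–(1.5) with $L=2$ and $M=\Delta=1$, and that have $W(x,\lambda)\succeq\frac12I$ for all $x$ and all $\lambda\in\Lambda$.

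We begin with the upper bounds. Part (1) of the first lemma is due to Drusvyatskiy and Paquette [9]. The rank condition enters through the second lemma.

**Lemma 2.1.** (1) *For every $x$ there exist $\bar x$ and $\lambda\in\partial h(c(\bar x))$ such that $\|\bar x-x\|\le3\pi(x)/L$ and $\|r(\bar x,\lambda)\|\le5\pi(x)$.*

(2) *For a problem in $\mathcal C(\sigma)$, $\phi$ is strongly convex with modulus $\frac12$, and its minimizer $x^*$ satisfies, for every $x$,*
$$\phi(x+p(x))-\phi(x^*)\le\pi(x)^2,\qquad\|x-x^*\|\le4\pi(x).$$

**Lemma 2.2.** *If iterations $k-1$ and $k$ are both rejected, then $\rho^{(k)}>\bar\rho$.*

The next statement is a quantitative counterpart of Corollary 2.4 of [16]. It holds from the first iteration.

**Corollary 2.3.** *If $\rho^{(1)}\ge\bar\rho$, then $\rho^{(k)}\ge\frac12\bar\rho$ for all $k$.*

**Proof.** Let $k+1$ be the first index at which the inequality fails. Then iteration $k$ is rejected and $\rho^{(k)}<\bar\rho$, so $k\ge2$. By Lemma 2.2, iteration $k-1$ is accepted. Thus $\rho^{(k-1)}=\rho^{(k+1)}$, contrary to the choice of $k$. □

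**Theorem 2.4.** *If (1.3)–(1.5) hold and $\rho^{(1)}\ge\bar\rho$, the algorithm returns an $\epsilon$-stationary point within $80\mathcal N+2+\log_2(\rho^{(1)}/\bar\rho)$ iterations.*

**Proof.** By Corollary 2.3, each accepted iteration reduces $\phi$ by at least $\epsilon\bar\rho/8$. Hence at most $8\Delta/(\epsilon\bar\rho)\le40\mathcal N$ iterations are accepted. By the same corollary, the rejected iterations outnumber the accepted ones by at most $1+\log_2(\rho^{(1)}/\bar\rho)$. One further iteration ends in Step 2. □

To obtain the order $\epsilon^{-3/2}$ on a given polyhedral problem, the rank condition is needed only at stationary points and only for the active pieces.

**Corollary 2.5.** *Let $h$ be polyhedral, let (1.3)–(1.4) hold with $\sigma=0$, and let the set $\{x:\phi(x)\le\phi(x^{(1)})\}$ be bounded. Suppose that, at each stationary point $x^*$ in this set, $A(x^*)^{\mathrm T}$ is one-to-one on the subspace parallel to $\partial h(c(x^*))$. Then, for fixed $\rho^{(1)}$, the algorithm takes $O(\epsilon^{-3/2})$ iterations as $\epsilon\to0$.*

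**Proof.** The proof of Lemma 2.2 uses $\sigma$ only in inequality (A.5). The multipliers to which that inequality is applied are subgradients of $h$ at points within $O(\rho^{(k)})$ of $c(x^{(k)})$, and they satisfy $\|r(\hat x^{(k)},\cdot)\|\le7L\rho^{(k)}$.

We claim that there are $\sigma',\rho'>0$, independent of $\epsilon$, such that (A.5) holds with $\sigma'$ for all such multipliers when $\rho^{(k)}\le\rho'$. Otherwise, take counterexamples with $\sigma',\rho'\to0$ whose iterates converge to some $x^*$. Since $h$ is polyhedral, the multipliers eventually belong to $\partial h(c(x^*))$, and $x^*$ is stationary. A limit of their normalized differences is a unit vector of the given subspace that is annihilated by $A(x^*)^{\mathrm T}$, which is impossible.

Therefore, for small $\epsilon$, Lemma 2.2 and Theorem 2.4 hold with $\sigma'$ in place of $\sigma$. □

A superlinear rate follows from Theorem 2.4 by restarting. We require a Polyak–Łojasiewicz inequality, but neither strict complementarity nor an isolated solution.

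**Corollary 2.6.** *Suppose, in addition to (1.3)–(1.5), that for some $\gamma\in(0,L]$ and all $x$*
$$\phi(x+p(x))-\inf\phi\le\pi(x)^2/\gamma. \tag{2.2}$$
*Put $\bar\epsilon=\gamma^2/H$. With restarts that use these constants, the algorithm finds an $\epsilon$-stationary point within*
$$C\,\frac L\gamma\log\Big(2+\frac{\sqrt{\gamma\Delta}}{\max\{\epsilon,\bar\epsilon\}}\Big)+C\log\log\Big(3+\frac{\bar\epsilon}\epsilon\Big)$$
*iterations.*

**Proof.** Let $\epsilon_0=\sqrt{\gamma\Delta}$ and $\epsilon_{j+1}=\epsilon_j\min\{\frac12,(\epsilon_j/\bar\epsilon)^{1/3}\}$. Run $j+1$ uses the tolerance $\epsilon_{j+1}$, and its initial bound is the corresponding $\bar\rho$. The first run starts at $x^{(1)}$. Each later one starts at $\hat x+p(\hat x)$, where $\hat x$ is the previous output. By (2.2), run $j+1$ has an initial gap of at most $\epsilon_j^2/\gamma$.

While $\epsilon_j>\bar\epsilon/8$ the tolerance is halved, and by Theorem 2.4 a run takes at most $2+320L/\gamma$ iterations. Afterwards $\epsilon_{j+1}^{3/2}=H^{1/2}\epsilon_j^2/\gamma$. A run then takes at most $82$ iterations, and it multiplies $\log(\bar\epsilon/\epsilon_j)$ by $\frac43$. Counting the runs of each kind gives the bound. □

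We turn to the lower bounds. We hide a sequence of vectors in the quadratic part of $c$, in such a way that an evaluation uncovers at most one of them.

Divide the coordinates of $\mathbb R^{TN}$ into $T$ blocks of length $N$, and let $\omega=N^{-1/2}$. Let $u_i$ be a unit vector with entries $\pm\omega$ in block $i$ and zeros elsewhere. The signs of $u_1$ are all positive.

For a bilinear map $B:\mathbb R^{TN}\times\mathbb R^{TN}\to\mathbb R^{TN}$, let $\|B\|$ be the maximum of $\|B(y,y')\|$ over unit vectors. The *slices* of $B$ at a vector $v$ are the three matrices $B(v,\cdot)$, $B(\cdot,v)$ and $v^{\mathrm T}B(\cdot,\cdot)$.

A *chain* is a map $S=S_1+\dots+S_T$ in which $S_i$ is a linear combination of the maps
$$(y,y')\mapsto(u_j^{\mathrm T}y)(u_{j'}^{\mathrm T}y')\,u_{j''},\qquad j,j',j''\in\{i-1,i\}\setminus\{0\}. \tag{2.3}$$
The coefficients of $S_i$ do not depend on the signs, and their absolute values sum to at most $3$.

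A slice of a chain at a random vector could reveal all the $u_i$. We prevent this by adding a small random map.

**Lemma 2.7.** *Let integers $T\ge2$, $q\ge1$ and numbers $\eta,\xi>0$ be given, and let $N$ be sufficiently large. Let $S$ be a chain in which the signs of $u_2,\dots,u_T$ are independent and uniform. Let $B=S+E$, where the entries of $E$ are normal with mean zero and variance $\eta^2/(100TN)$, independent of each other and of the signs.*

*In each of $T-2$ rounds, a player, who may be adaptive and randomized, names $q$ vectors and is told the slices of $B$ at them. The player then names a vector $y$. With probability at least $\frac34$,*
$$\|E\|\le\eta\quad\text{and}\quad|u_T^{\mathrm T}y|\le\xi\|y\|.$$

Consider a family of problems in the variables $x=(y,z)\in\mathbb R^{TN}\times\mathbb R^{TN}$, indexed by $B$. We call it *admissible* if $f$, $h$ and $x^{(1)}$ do not depend on $B$, and if each evaluation can be calculated from the slices of $B$ at two vectors determined by $(x,\lambda)$.

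**Lemma 2.8.** *There is an absolute constant $C_0\ge1$ with the following property. For any $T\ge2$, $N\ge1$, $\kappa\ge2$ and $M_0>0$, there are a chain $S$ and an admissible family with polyhedral $h$ such that, whenever $\|B-S\|\le1/(1000T)$:*

(1) *conditions (1.3)–(1.5) hold with $L=C_0\kappa$, $M=M_0$, $\sigma=\frac12\kappa^2$ and $\Delta=3T$;*

(2) *every $10^{-3}$-stationary point satisfies $u_T^{\mathrm T}y>\|y\|/(5\sqrt T)$.*

**Lemma 2.9.** *Let $0\le\sigma\le1$, $0<\epsilon\le\frac1{20}$ and*
$$\mathcal K=\log\frac1{\max\{\epsilon,\sigma\}}+\log\log\frac1\epsilon. \tag{2.4}$$
*There is an integer $T\ge\mathcal K/C-C$ with the following property. For every $N$ there are a chain $S$ and an admissible family, with $f$ and $c$ quadratic and $h=\omega\|\cdot\|_1$, such that, whenever $\|B-S\|\le\epsilon^2/(100\sqrt T)$:*

(1) *the problem belongs to $\mathcal C(\sigma)$;*

(2) *every $\epsilon$-stationary point satisfies $u_T^{\mathrm T}y>\epsilon\|y\|/5$.*

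We can now prove the two main theorems.

**Theorem 2.10.** *Let $L,M,\Delta,\epsilon>0$ and $\sigma\ge0$. The complexity of the class defined by (1.3)–(1.5) lies between $\mathcal N/C-2$ and $240\mathcal N+6$. The lower bound remains true if $h$ is required to be polyhedral.*

**Proof.** An iteration of the algorithm needs at most three evaluations. Theorem 2.4 with $\rho^{(1)}=\bar\rho$ therefore gives the upper bound.

For the lower bound, note the effect of replacing $f$, $c$, $h$ and $x^{(1)}$ by $af(\cdot/b)$, $ac(\cdot/b)$, $ah(\cdot/a)$ and $bx^{(1)}$. The set $\Lambda$ is unchanged. The gap $\Delta$ is multiplied by $a$, both $\sigma$ and $\pi$ by $a/b$, $L$ by $a/b^2$, and $M$ by $a/b^3$. Apply this scaling to the family of Lemma 2.8, with
$$\kappa=\max\{2,\sqrt{\sigma/\epsilon}\},\quad b=\frac{1000C_0\kappa\epsilon}L,\quad a=1000\epsilon b,\quad T=\Big\lfloor\frac\Delta{3a}\Big\rfloor,\quad M_0=\frac{Mb^3}a.$$
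The scaled problems with $\|B-S\|\le1/(1000T)$ belong to the given class, and the tolerance $10^{-3}$ becomes $\epsilon$.

If $T\ge2$, a method that makes at most $T-2$ evaluations defines a player in Lemma 2.7 with $q=2$. Take $\eta=1/(1000T)$ and $\xi=1/(5\sqrt T)$. With probability at least $\frac34$, the random problem belongs to the class and the output is not $\epsilon$-stationary. So the method fails with probability at least $\frac34$ on some fixed problem of the class. Thus the complexity is at least
$$T-1\ge C^{-1}\Delta\min\{L\epsilon^{-2},\ L\sigma^{-1/2}\epsilon^{-3/2}\}-2. \tag{2.5}$$
This conclusion is trivial if $T<2$.

For the dependence on $M$ we use the following result of Carmon et al. [4, Lemmas 5 and 6]. There is an absolute constant $C_1$ such that, for each $T$, there is a random smooth function $F$ with $F(0)-\inf F\le C_1T$ whose gradient and Hessian are $C_1$-Lipschitz. For any randomized method that is given all derivatives of $F$, with probability at least $\frac34$ its first $T$ points all have $\|\nabla F\|>\frac12$.

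Take $h=0$, $c(x)=\sigma x_1$, $x^{(1)}=0$ and $f=aF(\cdot/b)$, where now
$$b=\max\{2C_1\epsilon/L,\ \sqrt{2C_1\epsilon/M}\},\qquad a=2\epsilon b,\qquad T=\lfloor\Delta/(C_1a)\rfloor.$$
These problems belong to the class, so the complexity is at least
$$C^{-1}\Delta\min\{L\epsilon^{-2},\ M^{1/2}\epsilon^{-3/2}\}-1. \tag{2.6}$$
The sum of the minima in (2.5) and (2.6) is at least $\mathcal N/\Delta$, which completes the proof. □

**Theorem 2.11.** *Let $0\le\sigma\le1$ and $0<\epsilon\le\frac1{20}$. The complexity of $\mathcal C(\sigma)$ lies between $\mathcal K/C-C$ and $C\mathcal K$. The lower bound remains true if $f$ and $c$ are required to be quadratic and $h$ to be a multiple of the $\ell_1$ norm.*

**Proof.** By Lemma 2.1(2), Corollary 2.6 applies with $\gamma=1$ and $\sigma/5\le\bar\epsilon\le\sigma/4$. This gives the upper bound. For the lower bound, apply Lemma 2.7 to the family of Lemma 2.9, with $q=2$, $\eta=\epsilon^2/(100\sqrt T)$ and $\xi=\epsilon/5$. As in the previous proof, the complexity is at least $T-1$. □

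## 3. Discussion

The two theorems identify the same threshold. While $\epsilon\ge\sigma$, Hessians of the Lagrangian do not improve the worst case order that first derivatives give. When $\epsilon<\sigma$ and $M\le L^2/\sigma$, they reduce the nonconvex complexity by a factor of order $\sqrt{\epsilon/\sigma}$, and on $\mathcal C(\sigma)$ the remaining work is doubly logarithmic. The obstacle is the use of a single combination of the matrices $\nabla^2c_i$. In both of our families, the separate Hessians at $x^{(1)}$ determine the whole problem.

Since $q$ is arbitrary in Lemma 2.7, the bound (2.5) and the lower bound of Theorem 2.11 also apply to the number of rounds, when any fixed number of evaluations is made in parallel in each round. Only the dimension of the hard problems changes.

The dimension used in Lemma 2.7 is at least exponential in $T$. For deterministic methods, (2.5) holds already with $n=400T^2$. Take $E=0$ and $N=200T$, and count the output as round $T-1$. After the vectors of round $k$ are named, choose block $k+1$ of $u_{k+1}$ to be a vertex of the section of $[-\omega,\omega]^N$ that makes $u_{k+1}$ orthogonal to all vectors named so far. The slices of round $k$ then depend only on $u_1,\dots,u_{k+1}$, and the output is orthogonal to $u_T$. A vertex has at most $2T=N/100$ entries other than $\pm\omega$. The proof of Lemma 2.8 is unchanged, except that these entries are added to the exceptional ones after (A.9), which still leaves $t_i\ge0.9$.

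In the hard problems the Hessians of the Lagrangian are bounded, but the Euclidean Lipschitz constant of $h$ grows like $\sqrt T$. We have not determined the complexity of the smaller classes in which that constant is also fixed. We count evaluations only, and not the work of solving subproblems.

The algorithm is a modification of Fletcher's, and our upper bounds are not claimed for his original version. Step 1 has a term that depends on the tolerance, an idea used for smooth problems by Curtis et al. [7]. The correction is a convex problem with a new Jacobian. The test in Step 3 replaces his ratio tests. Finally, the multipliers are updated on rejected iterations too. This last change is the reason why no assumption such as (1.13) of [16] is needed: a rejection itself supplies a multiplier accurate enough for the next iteration.

The lower bounds borrow two ideas. Chains that reveal one direction at a time are used in [4], and by Arjevani, Shamir and Shiff [2], who obtain a $\log\log$ lower bound for smooth strongly convex functions. The truncated likelihood ratio in the proof of Lemma 2.7 is adapted from the work of Simchowitz, El Alaoui and Recht [13] on spiked random matrices.

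## Appendix – Proofs of the lemmas

**Proof of Lemma 2.1.** Write $p=p(x)$.

(1) Let $\chi(d)=l(x;d)+\frac12L\|d\|^2$, and let $\bar d$ minimize $\phi(x+d)+L\|d\|^2$. Strong convexity of $\chi$ and (1.6) give
$$\chi(p)+\tfrac12L\|\bar d-p\|^2\le\chi(\bar d)\le\phi(x+\bar d)+L\|\bar d\|^2\le\phi(x+p)+L\|p\|^2\le\chi(p)+L\|p\|^2.$$
Hence $\|\bar d\|\le(1+\sqrt2)\|p\|$. At $\bar x=x+\bar d$, the first order condition provides $\lambda\in\partial h(c(\bar x))$ with $r(\bar x,\lambda)=-2L\bar d$. Both bounds follow.

(2) The function $\phi$ is the supremum over $\lambda\in\Lambda$ of the functions $f+\lambda^{\mathrm T}c-h^*(\lambda)$, where $h^*$ is the conjugate of $h$. Each of them is strongly convex with modulus $\frac12$, and hence so is $\phi$. Let $\lambda$ satisfy (1.7), so that $r(x,\lambda)=-2p$, and let $v=x^*-x$. The subgradient inequality for $h$ and the strong convexity of $f+\lambda^{\mathrm T}c$ give
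$$\phi(x^*)\ge l(x;p)+r(x,\lambda)^{\mathrm T}(v-p)+\tfrac14\|v\|^2=l(x;p)-2\|p\|^2+\|2p-\tfrac12v\|^2.$$
By (1.6), it follows that
$$\phi(x+p)-\phi(x^*)+\|2p-\tfrac12v\|^2\le3\|p\|^2.$$
Since $\pi(x)=2\|p\|$, both inequalities follow. □

**Proof of Lemma 2.2.** First consider any rejected iteration, and drop its index. Let $\lambda$ be the multiplier in the model, and let $\hat\lambda$ be the one found in Step 2. Put $e=c(\hat x)-c(x)-A(x)d$. By (1.4),
$$\|e\|\le\tfrac12L\rho^2,\qquad\|W(x,\mu)-W(x,\mu')\|\le L\|\mu-\mu'\|\quad\text{for all }\mu,\mu'.$$
From (1.7),
$$h(c(\hat x)+A(\hat x)\hat d)\le h(c(x)+A(x)d)+\hat\lambda^{\mathrm T}(e+A(\hat x)\hat d).$$
Using (1.6) at $\hat x$ and the equation $r(\hat x,\hat\lambda)=-L\hat d$, we obtain
$$\phi(\hat x+\hat d)\le f(\hat x)+\hat\lambda^{\mathrm T}e+h(c(x)+A(x)d)-\tfrac12L\|\hat d\|^2=\psi(d)+\mathcal R-\tfrac12L\|\hat d\|^2,$$
where
$$\mathcal R=\int_0^1(1-t)\,d^{\mathrm T}[W(x+td,\hat\lambda)-W(x,\lambda)]d\,dt\le\min\{L\|d\|^2,\ \tfrac12L\|\hat\lambda-\lambda\|\rho^2+\tfrac16M\rho^3\}. \tag{A.1}$$
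Since $\psi(0)=\phi(x)$, condition (1.8) and the rejection imply
$$\tfrac12\epsilon\|d\|+\tfrac12L\|\hat d\|^2<\mathcal R+\tfrac14\epsilon\rho. \tag{A.2}$$

If $\rho\le\epsilon/(2L)$, then $\mathcal R\le\frac12\epsilon\|d\|$, and (A.2) gives $L\|\hat d\|<\epsilon$. The algorithm would then have stopped in Step 2. Hence $\epsilon<2L\rho$, and (A.2) gives $\frac12L\|\hat d\|^2<\frac32L\rho^2$. Thus every rejected iteration satisfies
$$\rho>\epsilon/(2L),\qquad\|r(\hat x,\hat\lambda)\|=L\|\hat d\|\le2L\rho. \tag{A.3}$$

Now let the unindexed symbols refer to iteration $k$, and suppose that $\rho\le\bar\rho$. By (A.3) and (2.1), we have $\sigma>0$ and $H\rho^2\le\epsilon/25$. Iteration $k-1$ had the same point $x$ and the bound $2\rho$, and it produced $\lambda$. So (A.3) gives $\|r(\hat x^{(k-1)},\lambda)\|\le4L\rho$. As $\|\hat x-\hat x^{(k-1)}\|\le3\rho$,
$$\|r(\hat x,\lambda)\|\le7L\rho. \tag{A.4}$$
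The rank condition gives
$$\sigma\|\mu-\mu'\|\le\|r(\hat x,\mu)\|+\|r(\hat x,\mu')\| \tag{A.5}$$
for any two multipliers $\mu,\mu'$. In particular $\|\hat\lambda-\lambda\|\le9L\rho/\sigma$, so $\mathcal R\le5H\rho^3\le\epsilon\rho/5$. It follows from (A.2) that $\|d\|<\rho$.

Therefore the multiplier $\lambda^+$ of (1.9) exists. Put $b=\|r(\hat x,\lambda^+)\|$. Expanding $r(\cdot,\lambda^+)$ about $x$ gives
$$b\le\tfrac12\epsilon+\min\{2L\rho,\ L\rho\|\lambda^+-\lambda\|+\tfrac12M\rho^2\}.$$
The first alternative and (A.3) give $b\le3L\rho$. Then (A.4) and (A.5) give $\|\lambda^+-\lambda\|\le10L\rho/\sigma$. The second alternative now yields
$$b\le\tfrac12\epsilon+10H\rho^2<\epsilon.$$

Finally put $a=L\|\hat d\|$, so that $a>\epsilon>b$. Monotonicity of $\partial h$ gives
$$0\le(\hat\lambda-\lambda^+)^{\mathrm T}(e+A(\hat x)\hat d)=(\hat\lambda-\lambda^+)^{\mathrm T}e-L\|\hat d\|^2-r(\hat x,\lambda^+)^{\mathrm T}\hat d.$$
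By (A.5), $\|\hat\lambda-\lambda^+\|\le2a/\sigma$. Hence $a^2\le aL^2\rho^2/\sigma+ab$, and
$$a\le\tfrac12\epsilon+11H\rho^2<\epsilon.$$
This contradiction proves the lemma. □

**Proof of Lemma 2.7.** Put $D=TN$ and $\nu=\eta/(10\sqrt D)$. The unit sphere of $\mathbb R^D$ has a $\frac16$-net with at most $13^D$ points, and $\|E\|$ is at most twice the largest value of $|v^{\mathrm T}E(v',v'')|$ on the net. Hence
$$\mathbb P(\|E\|>\eta)\le2\cdot13^{3D}e^{-25D/2}<\tfrac18.$$

By conditioning on the player's random numbers, we may assume that the player is deterministic. Regard the final vector as part of round $T-1$. Slices are linear in the vector. So, for $N\ge q$, we may orthogonalize and pad the named vectors, and assume that they are orthonormal, with $q$ in each round and with $y$ in their span.

Let $P_k$ be the orthogonal projector onto the span of the vectors of the first $k$ rounds. Identify bilinear maps with arrays of $D^3$ entries, with the Frobenius inner product. After round $k$ the player knows exactly $\Pi_kB$, where
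$$\Pi_k=I-(I-P_k)\otimes(I-P_k)\otimes(I-P_k).$$
Define numbers that do not depend on $N$ by $\tau_0=0$ and
$$Y_k=2700T^3\tau_k/\eta^2,\qquad\tau_{k+1}=\tau_k+2q\,[Y_k+\log(128qT^3)].$$
Let $\mathcal E_k$ be the event that $\|P_iu_j\|^2\le\tau_i/N$ whenever $i\le k$ and $j>i$. We claim that
$$\mathbb P(\mathcal E_k\setminus\mathcal E_{k+1})\le1/(8T),\qquad0\le k\le T-2. \tag{A.6}$$

Fix $k$. Write $S=S^0+S'$, where $S^0=S_1+\dots+S_{k+1}$. Let $\mathbb P_\theta$ be the joint law of the signs and the first $k$ answers when $B=S^0+\theta S'+E$. The true law is $\mathbb P_1$.

The ranges of the projectors $\Pi_i-\Pi_{i-1}$ are mutually orthogonal, and each is determined by the earlier answers. Given those answers and the signs, $(\Pi_i-\Pi_{i-1})E$ is therefore a centred normal vector with covariance $\nu^2I$ on its range. Multiplying the conditional densities, we find that the density of $\mathbb P_\theta$ with respect to $\mathbb P_0$ is
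$$Z_\theta=\exp\Big(\frac{\theta\langle\Pi_kS',B-S^0\rangle}{\nu^2}-\frac{\theta^2\|\Pi_kS'\|_F^2}{2\nu^2}\Big).$$
In particular $\mathbb E_0Z_2=1$ and $Z_1^2=Z_2\exp(\|\Pi_kS'\|_F^2/\nu^2)$.

The map $S'$ involves only vectors $u_j$ with $j\ge k+1$. For a term (2.3) of $S'$, the squared norm of its image under $\Pi_k$ is
$$1-(1-\|P_ku_j\|^2)(1-\|P_ku_{j'}\|^2)(1-\|P_ku_{j''}\|^2),$$
which is at most $3\tau_k/N$ on $\mathcal E_k$. Thus on $\mathcal E_k$ we have $\|\Pi_kS'\|_F^2\le27T^2\tau_k/N=\nu^2Y_k$. Consequently
$$\mathbb E_0[Z_1^2\mathbf 1_{\mathcal E_k}]\le e^{Y_k}.$$

Let $\mathcal F$ be the event that $(u_j^{\mathrm T}v)^2>(\tau_{k+1}-\tau_k)/(qN)$ for some $j\ge k+2$ and some vector $v$ of round $k+1$. Then $\mathcal E_k\setminus\mathcal E_{k+1}\subset\mathcal E_k\cap\mathcal F$. Under $\mathbb P_0$, these vectors $v$ are independent of $u_{k+2},\dots,u_T$. Hoeffding's inequality gives
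$$\mathbb P_0(\mathcal F)\le2qT\exp\Big(-\frac{\tau_{k+1}-\tau_k}{2q}\Big)=\frac{e^{-Y_k}}{64T^2}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P_1(\mathcal E_k\cap\mathcal F)=\mathbb E_0[Z_1\mathbf 1_{\mathcal E_k}\mathbf 1_{\mathcal F}]\le1/(8T),$$
which proves (A.6).

The event $\mathcal E_0$ is certain, so $\mathcal E_{T-1}$ has probability at least $\frac78$. On it, $|u_T^{\mathrm T}y|\le(\tau_{T-1}/N)^{1/2}\|y\|$. It remains to take $N\ge\tau_{T-1}/\xi^2$. □

In the last two proofs we write $t_i=u_i^{\mathrm T}y$. Both use the following observation:
$$\text{if }\|\mu\|_\infty\le\omega\text{ or }\|\mu\|\le1,\text{ then }\|\mu\|\le\sqrt T\text{ and }|u_i^{\mathrm T}\mu|\le1\text{ for all }i. \tag{A.7}$$

**Proof of Lemma 2.8.** Choose a chain with
$$S(y,y)=\sum_{i=2}^Tt_{i-1}^2u_i+\frac43\sum_{i=1}^Tt_i^2u_i.$$
Put $\eta=1/(1000T)$, $Q(y)=u_1+B(y,y)$ and $Q_0(y)=u_1+S(y,y)$. Our problem is an $\ell_1$ penalty function for minimizing $-\kappa y^{\mathrm T}z$ subject to $\kappa z=Q(y)$ and $\|y\|_\infty\le\omega$, with the data cut off far from the origin.

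Fix a smooth function $s_0$ with $0\le s_0'\le1$, with $s_0(t)=t$ for $|t|\le1$, and with $s_0'(t)=0$ for $|t|\ge2$. Fix a smooth function $\zeta_0$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $R\ge4\sqrt T$, let $s(t)=Rs_0(t/R)$ and $\zeta(y)=\zeta_0(\|y\|^2/R^2)$. With $K>0$ to be chosen, define
$$f(y,z)=-\kappa\sum_js(y_j)s(z_j),\qquad c(y,z)=\big(Ky,\ \kappa^2z-\kappa\zeta(y)Q(y)\big),$$
$$h(a,b)=\omega\sum_j\max\{0,|a_j|-K\omega\}+\omega\|b\|_1,\qquad x^{(1)}=(0,u_1/\kappa).$$
Write multipliers as $\lambda=(\alpha,\mu)$. An evaluation requires only the slices of $B$ at $y$ and $\mu$, so the family is admissible. The set $\Lambda$ is the cube $\|\lambda\|_\infty\le\omega$.

*The constants $L$, $M$ and $\sigma$.* For $\mu$ as in (A.7), we have $|\mu^{\mathrm T}B(y,y)|\le(\frac73+\eta\sqrt T)\|y\|^2\le3\|y\|^2$. The derivative of order $i\le3$ of $\zeta$ is bounded by $CR^{-i}$, and $\zeta$ vanishes for $\|y\|\ge2R$. By Leibniz's rule, the first three derivatives of $\zeta\,\mu^{\mathrm T}Q$ are bounded by $CR$, $C$ and $C/R$ respectively.

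The Hessian of $f$ is block diagonal with $2\times2$ blocks. It is bounded by $C\kappa$ and is $(C\kappa/R)$-Lipschitz. Hence (1.3) and the first part of (1.4) hold with $L=C_0\kappa$ and $M=C_0\kappa/R$, for an absolute constant $C_0\ge1$. Choose $R$ so large that $C_0\kappa/R\le M_0$.

Let $J$ be the Jacobian of $\kappa\zeta Q$. Then $\|J^{\mathrm T}\mu\|\le C\kappa R$ for $\mu$ as in (A.7), and
$$A^{\mathrm T}\lambda=(K\alpha-J^{\mathrm T}\mu,\ \kappa^2\mu).$$
With this value of $C$, choose $K\ge\kappa^2+C\kappa R$ such that $K\omega>1+2\kappa R+C\kappa R$. If $\|A^{\mathrm T}\lambda\|\le1$, then $\|\mu\|\le\kappa^{-2}$ and $\|\alpha\|\le\kappa^{-2}$. This gives $\sigma=\frac12\kappa^2$.

*Points with a small subgradient.* Let $\delta=\frac1{200}$. Suppose that $\lambda\in\partial h(c(x))$ and that $r(x,\lambda)=(r',r'')$ has norm at most $\delta$. We prove that
$$\|y\|_\infty\le\omega\quad\text{and}\quad t_T\ge0.9. \tag{A.8}$$
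We have $r_j'=-\kappa s'(y_j)s(z_j)-(J^{\mathrm T}\mu)_j+K\alpha_j$. The choice of $K$ forces $|\alpha_j|<\omega$, and so $|y_j|\le\omega$ for every $j$. In particular $\|y\|\le\sqrt T$, $|t_i|\le1$, and $\zeta=1$ near $y$.

Put $w=\kappa\mu$, so that $r_j''=\kappa(w_j-y_js'(z_j))$. Let $V=\{j:\kappa z_j\ne Q_j(y)\}$.

- If $j\in V$, then $|w_j|=\kappa\omega$. Hence $|r_j''|\ge\kappa(\kappa-1)\omega\ge2\omega$ and $|w_j-y_j|\le(\kappa+1)\omega\le2|r_j''|$.
- If $j\notin V$, then $|z_j|<R$, because $\|Q(y)\|\le4\sqrt T$. Hence $|w_j-y_j|=|r_j''|/\kappa$.

It follows that $\|w-y\|\le2\delta$ and $|V|\le\frac14\delta^2N$.

For $j\notin V$ we have $K\alpha_j=(r'+Q(y)+Q'(y)^{\mathrm T}w)_j$. Set $t_0=1$ and $t_{T+1}=0$. Then $y^{\mathrm T}Q_0(y)=\sum_{i=1}^T(t_{i-1}^2t_i+\frac43t_i^3)$, and differentiation gives
$$Q_0(y)+Q_0'(y)^{\mathrm T}y=\sum_{i=1}^T\beta_iu_i,\qquad\beta_i=t_{i-1}^2+4t_i^2+2t_it_{i+1}\ge t_{i-1}^2-\tfrac14.$$
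Moreover $\|Q_0'(y)\|\le5$. Since $\|w\|\le2\sqrt T$, replacing $Q$ by $Q_0$ changes $Q(y)+Q'(y)^{\mathrm T}w$ by at most $5\eta T=\delta$. Therefore
$$K\alpha_j=\Big(\sum_i\beta_iu_i+e\Big)_j\quad(j\notin V),\qquad\text{where }\|e\|\le12\delta. \tag{A.9}$$

Call $j$ exceptional if $j\in V$ or $|e_j|\ge\frac12\omega$. There are at most $(\frac14+576)\delta^2N<N/50$ exceptional indices.

Suppose that $t_{i-1}\ge0.9$, as is true for $i=1$. Then $\beta_i\ge\frac12$. For each nonexceptional $j$ in block $i$, (A.9) shows that $\alpha_j$ is nonzero and has the sign of $(u_i)_j$. Since $\lambda\in\partial h(c(x))$ and $|y_j|\le\omega$, this implies $y_j=(u_i)_j$. Hence $t_i\ge1-\frac2{50}\ge0.9$. Induction proves (A.8).

*The gap.* We have $\phi(x^{(1)})=0$. The functions $f$ and $\zeta Q$ are bounded, so $\phi$ is coercive and has a minimizer. There the preceding argument applies with $r=0$, and $V$ is empty. Thus
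$$\inf\phi=-y^{\mathrm T}Q(y)\ge-\tfrac73T-\eta T^{3/2}\ge-3T,$$
which completes the proof of (1).

Finally, by Lemma 2.1(1), a $10^{-3}$-stationary point is within distance $0.003$ of a point that satisfies (A.8). It therefore has $u_T^{\mathrm T}y\ge\frac12$ and $\|y\|\le2\sqrt T$, which gives (2). □

**Proof of Lemma 2.9.** Let $a=\frac1{100}$ and $\ell_1=1$. For $i\ge2$ define
$$\theta_i=\min\{1,\ a\ell_{i-1}^2/\sigma^2\},\qquad\ell_i=a\theta_i\ell_{i-1},$$
where a quotient by $\sigma^2=0$ is read as $+\infty$. Let $T$ be the largest index with $\ell_T\ge6\epsilon$.

While $\ell_{i-1}\ge\sigma$ we have $\ell_i\ge a^2\ell_{i-1}$. Hence $T\ge C^{-1}\log(1/\max\{\epsilon,\sigma\})-C$. Since $\sigma\le1$, we also have $a\ell_i\ge(a\ell_{i-1})^3$ for all $i$. Hence $T\ge C^{-1}\log\log(1/\epsilon)-C$. Together these give $T\ge\mathcal K/C-C$.

For $2\le i\le T$, put
$$b_i=a\ell_{i-1}(\ell_{i-1}-\ell_i),\qquad\beta_i=\min\{1,\ b_i/\sigma^2\},$$
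so that $1-a\le\beta_i/\theta_i\le1$. With $\beta_1=\theta_1=1$ and $\beta_{T+1}=0$, let
$$w_i=\beta_i/\theta_i-a\beta_{i+1}(2-\ell_{i+1}/\ell_i)\in[1-3a,\,1],\qquad1\le i\le T. \tag{A.10}$$
Choose a chain with
$$S(y,y)=a\sum_{i=2}^Tt_{i-1}(t_{i-1}-t_i)u_i.$$
Writing $y_{[i]}$ for block $i$ of $y$, define
$$f(y,z)=\tfrac12\sum_{i=1}^Tw_i\|y_{[i]}\|^2+\tfrac12\|z\|^2-u_1^{\mathrm T}y,\qquad c(y,z)=\sigma z-B(y,y),$$
with $h=\omega\|\cdot\|_1$ and $x^{(1)}=0$. This family is admissible.

Put $\eta=\epsilon^2/(100\sqrt T)$. For $\mu$ as in (A.7), we have $|\mu^{\mathrm T}B(y,y)|\le(2a+\eta\sqrt T)\|y\|^2\le3a\|y\|^2$. So $A$ is $6a$-Lipschitz. For each $\mu\in\Lambda$, the matrix $W(x,\mu)$ is independent of $x$ and has its eigenvalues in $[1-9a,1+6a]$. The Jacobian contains the block $\sigma I$. Also $\phi(0)=0$ and $\phi\ge f\ge-1$. This proves (1).

Let $\phi_0$ be the objective function when $B=S$. We claim that its minimizer is $x^0=(y^0,z^0)$, with multiplier $\mu^0$, where
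$$y^0=\sum_{i=1}^T\ell_iu_i,\qquad\mu^0=-\sum_{i=2}^T\beta_iu_i,\qquad z^0=-\sigma\mu^0.$$
Indeed $c(x^0)=\sum_{i\ge2}(\sigma^2\beta_i-b_i)u_i$. The coefficient of $u_i$ is zero if $\beta_i<1$ and nonpositive if $\beta_i=1$. Thus $\mu^0\in\partial h(c(x^0))$.

The $z$ component of $r(x^0,\mu^0)$ is zero. Its $y$ component is a combination of the $u_i$, with coefficients
$$w_i\ell_i-\beta_i\ell_i/\theta_i+a\beta_{i+1}(2\ell_i-\ell_{i+1}).$$
These vanish by (A.10). Since $\phi_0$ is convex, the claim follows.

Now let $x^*$ minimize $\phi$. Both $x^*$ and $x^0$ satisfy $f\le0$, so their norms are at most $3$. Moreover $|\phi(x)-\phi_0(x)|\le\eta\sqrt T\|y\|^2$. Strong convexity gives
$$\tfrac14\|x^*-x^0\|^2\le\phi_0(x^*)-\phi_0(x^0)\le18\eta\sqrt T,$$
and hence $\|x^*-x^0\|\le\epsilon$. By Lemma 2.1(2), every $\epsilon$-stationary point lies within $5\epsilon$ of $x^0$. It therefore has $u_T^{\mathrm T}y\ge\ell_T-5\epsilon\ge\epsilon$ and $\|y\|\le4$, which proves (2). □
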